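\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Learning and Decision-making with Adversarial Revenues\\ via Any Stochastic Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study revenue maximization over $T$ periods under lower and upper bounds on cumulative costs, when the consequences of decisions must be learned. Each decision produces a random outcome in $\R^d$, which determines the costs. Revenue is a linear function of the outcome, with coefficients that are set by an oblivious adversary and never revealed. We reduce this problem to stationary learning without constraints. Given any algorithm with regret $R$ for each fixed and known linear objective, we obtain regret and constraint violation $\mathrm{poly}(d,\log T)(R+\sqrt T)$, with polynomial computational overhead and no Slater condition. Hence, in every class of episodic environments, adversarial linear revenues, bandit feedback and convex constraints together cost only a factor $\mathrm{poly}(d,\log T)$ at rates $\sqrt T$ and above. One consequence is a polynomial-time $\widetilde O(\sqrt T)$ algorithm for adversarial linear Markov decision processes with bandit feedback. Obliviousness is necessary: an adaptive adversary can force regret $\Omega(T^{5/8})$ when $d=2$ and $R=O(\sqrt T)$, even under full information.
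\end{abstract}

\section{Introduction}

An agent who maximizes revenue online faces two kinds of uncertainty. It does not know what its decisions will produce, and it does not know what the products will be worth. In advertising, for instance, the response of users to a bidding rule is fairly stable but must be learned, while the value of a conversion moves with the market. Meanwhile, each client's spending must stay between a floor and a ceiling.

\citet{lobos} proposed a modular design for such problems: a dual method handles the constraints, and a generic learning process handles the unknown model. Ideally, any good learner could be plugged into such a design and would keep its rate. The obstacle is that most learners are only guaranteed to work for a \emph{fixed} objective, whereas moving dual prices and moving revenues change the objective in every period. Existing reductions therefore assume a learner that already withstands an adversary, and such learners have been built one model at a time.

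We show that a learner for fixed objectives is enough, both for the constraints and for the adversary.

\subsection{Contributions}
\begin{enumerate}
\item We give a black-box reduction from constrained learning with adversarial linear revenues and bandit feedback to unconstrained stochastic learning (Theorem~\ref{thm:main}). The policy set and the environment are arbitrary. The learner need not be optimistic, estimate a model, or be robust. The constraints need only be feasible, and their violation is controlled on every time interval.
\item We deduce that the stochastic and adversarial minimax regrets of any class of environments agree up to a factor $\mathrm{poly}(d,\log T)$ and an additive term of order $\mathrm{poly}(d,\log T)\sqrt T$ (Corollary~\ref{cor:minimax}).
\item We show that no such equivalence holds for adaptive adversaries (Theorem~\ref{thm:lower}).
\item We obtain an end-to-end guarantee for the model of \citet{lobos}, a polynomial-time $\widetilde O(\sqrt T)$ algorithm for adversarial linear Markov decision processes (MDPs) with bandit feedback, and $\widetilde O(\sqrt T)$ regret for a class of adversarial partially observable MDPs (Section~\ref{sec:app}).
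\end{enumerate}
Our overhead is $O(d^{10}\log^3T)$. We have favored elementary steps over a small exponent, and we do not claim that it is optimal.

\subsection{Related Work}

Dual mirror descent for online allocation was analyzed by \citet{balseiro}, and \citet{lobos} added lower bounds and parameter learning. Bandits with knapsacks were introduced by \citet{bwk} and extended to convex constraints by \citet{agrawal}. The Lagrangian reductions of \citet{immorlica} and \citet{slivkins} require a primal learner with a guarantee against an adaptive adversary. The second gives $\widetilde O(\sqrt T)$ under a Slater condition and $\widetilde O(T^{3/4})$ without one. Other reductions start from confidence bounds \citep{sankararaman}, reward-free exploration \citep{miryoosefi}, or online regression \citep{sarkar}. Adversarial losses with stochastic constraints have been studied in tabular MDPs, recently by \citet{zuo}.

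Even without constraints, the passage from stochastic to adversarial rewards has been difficult. For linear MDPs, \citet{jin} obtain $\widetilde O(\sqrt T)$ regret for fixed rewards, and \citet{sherman} do so for adversarial rewards under full information. Under bandit feedback, \citet{liu} obtain $\widetilde O(\sqrt T)$ with an inefficient algorithm and $\widetilde O(T^{3/4})$ with an efficient one. We know of no better polynomial-time rate without a simulator or an exploration assumption. \citet{frss} characterize adversarial decision making through the convex hull of the model class. Their upper bound involves the logarithm of the number of policies and is not a computational reduction.

With an exact linear optimization oracle, online linear optimization is solved by \citet{kalai}. \citet{hanna} and \citet{vanerven} reduce linear contextual bandits to linear bandits on the set of mean feature vectors. The latter paper treats adversarial losses and is the closest predecessor of ours. There, the set of means can be estimated passively from the contexts. Here it can be reached only by running the learner, while the adversary collects on every exploratory move.

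Several of our ingredients are borrowed. Either implementing a target point or separating it is an idea from online learning with approximation oracles \citep{kakade,garber}. Our cutting step is the simplex update of \citet{yl}. Steering averages by online gradient descent is the approachability reduction of \citet{abh}. Homogeneous coordinates were used to absorb bandit estimation errors by \citet{lee}.

\subsection{Notation}
Norms are Euclidean, $\B$ is the closed unit ball of $\R^d$, $m:=d+1$, and $[n]:=\{1,\dots,n\}$. The vectors $e_i$ are the standard basis. We take $T\ge2$. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and $\widetilde O(\cdot)$ also hides logarithms and, in informal statements, problem dimensions.

\section{Preliminaries and Algorithm}

An \emph{environment} assigns to each policy $\pi$ in a set $\Pi$ a distribution over \emph{records}. A record contains an outcome $y\in\B$ and possibly other observations. For example, a policy may map contexts to decisions, or it may control a whole episode of an MDP. Finite mixtures of policies count as policies and are executed by sampling. Let $\mu(\pi)$ be the mean outcome of $\pi$, let $\Y$ be the closure of the convex set $\{\mu(\pi):\pi\in\Pi\}$, and let $h(\lambda):=\max_{y\in\Y}\ip{\lambda}{y}$. The environment is unknown.

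The constraints are given by a known closed convex set $\cS\subseteq\B$. Lower and upper bounds on a cost vector $Cy\in\R^K$ correspond to
\begin{equation}\label{eq:box}
\cS=\{y\in\B:\ \alpha_kb_k\le (Cy)_k\le b_k\ \text{ for all }k\in[K]\}.
\end{equation}

\begin{assumption}[Feasibility]\label{ass:feas}
$\Y\cap\cS\neq\emptyset$.
\end{assumption}

\subsection{Dynamics and Regret Definition}

Before play, an adversary who knows the environment and our algorithm fixes $\theta_1,\dots,\theta_T\in\B$. In period $t$ the agent chooses $\pi_t$. It observes a record, with outcome $y_t$, and a revenue $r_t\in[-1,1]$ with mean $\ip{\theta_t}{\mu(\pi_t)}$. Given $\pi_t$, the record and the revenue may be correlated, but they are independent of the past. The vector $\theta_t$ is never revealed. Define
\[
\mathrm{Regret}:=\max_{y\in\Y\cap\cS}\sum_{t=1}^T\ip{\theta_t}{y}-\E\sum_{t=1}^Tr_t,
\qquad
\mathrm{Viol}:=\max_{I}\ \mathrm{dist}\Big(\sum_{t\in I}y_t,\ |I|\,\cS\Big),
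\]
where $I$ ranges over the intervals of $[T]$.

\begin{assumption}[Generic learner]\label{ass:learn}
There is a known $R\ge10\sqrt{T\log T}$ and, for each $\lambda\in\B$, an algorithm $\mathsf L(\lambda)$ that chooses policies from its own past records, such that with probability at least $1-T^{-4}$,
\[
\sum_{s=1}^T\big(h(\lambda)-\ip{\lambda}{\mu(\pi_s)}\big)\le R .
\]
\end{assumption}

The learner knows its objective, sees no adversary and has no constraints. We start it, pause it, discard it, and replay policies that it has chosen. A bound in expectation suffices at the cost of a logarithm (Proposition~\ref{pro:boost}).

\subsection{Frames and Target Tracking}

A \emph{frame} is a basis $\beta=(\beta_1,\dots,\beta_m)$ of the affine functions on $\R^d$. Every affine function can be written as $\ell=\sum_i\ell_i\beta_i$, and we call the numbers $\ell_i$ its coordinates. Let $\Phi(\beta)$ be the logarithm of the absolute determinant of the coefficient matrix of $\beta$. The \emph{initial frame} is
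\[
\beta^0_i(y)=\frac{2+y_i}{4d}\quad(i\le d),\qquad \beta^0_m(y)=\frac{2d-\sum_iy_i}{4d}.
\]
These functions are nonnegative on $2\B$ and sum to one.

We call $\ell$ \emph{admissible} if $\max_i\ell_i>0$ and $\sum_i\ell_i\le\frac12\max_i\ell_i$. To \emph{cut} with an admissible $\ell$, scale it so that its largest coordinate is $\ell_j=1$, put $\epsilon=1/(8m^2)$, and set
\[
\beta_j\gets(1-\epsilon)\beta_j+\epsilon\ell,\qquad \beta_i\gets(1-\epsilon\ell_i)\beta_i\quad(i\ne j).
\]
We use the following constants throughout:
\[
\tau:=\frac1{1600m^2},\qquad N:=\Big\lceil\frac{160\,m\log T}{\tau}\Big\rceil+1,\qquad
E_1:=20Nm^2R,\qquad E_2:=250\,mE_1\log_2T .
\]
Note that $mNE_2=O(d^{10}R\log^3T)$. Regret and violation never exceed $2T$, so we may and do assume
\begin{equation}\label{eq:nontrivial}
128\,mNE_2\le T .
\end{equation}

\begin{proposition}\label{pro:frame}
(a) A cut preserves $\sum_i\beta_i$ and increases $\Phi$ by at least $50\tau$. The new frame is nonnegative wherever the old frame and $\ell$ are nonnegative.

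(b) If $0\le\beta_i\le6T$ for all $i$ on a ball of radius $1/(3T)$ centered in $\B$, then $\Phi(\beta)-\Phi(\beta^0)\le(N-1)\tau/16$.

(c) If $\ell\not\equiv0$ and all $\beta_i$ are nonnegative on a common open set, then $\max_i\ell_i>0$.
\end{proposition}

Our first subroutine receives a target $x\in2\B$. It keeps the cumulative mean outcome close to the corresponding multiple of $x$ at all times, unless it discovers that $x\notin\Y$. It runs dual gradient descent, whose price $u_s$ changes at every step. The learner never sees this price. It works with the center of a simplex that contains every price for which no good response is yet known.

In Algorithm~\ref{alg:track} the frame always sums to one. It therefore consists of the barycentric coordinates of a simplex, whose vertices we denote by $z_1,\dots,z_m$. Thus $u=\sum_i\beta_i(u)z_i$ and $\ell_i=\ell(z_i)$.

\begin{algorithm}[ht]
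\caption{$\mathsf{Track}(x)$}\label{alg:track}
Start with a private frame $\beta=\beta^0$, an empty library, and $u_1=0$.

\textbf{To open an epoch:} while $\lambda:=\frac1m\sum_iz_i$ has $\|\lambda\|>1$, cut with $\ell(u)=1-\ip{\lambda}{u}/\|\lambda\|$. Then start a fresh copy of $\mathsf L(\lambda)$ and set $Q_1=\dots=Q_m=0\in\R^d$.

Open an epoch. For steps $s=1,2,\dots$:
\begin{enumerate}
\item If the library has a pair $(Q,\rho)$ with $\ip{u_s}{Q}>R$, play $\pi_s=\rho$. Otherwise play the learner's next policy $\pi_s$ and give it the record.
\item Let $g_s=y_s-x$, and let $u_{s+1}$ be the projection of $u_s-g_s/\sqrt T$ onto $\B$.
\item If the learner was used, add $\beta_i(u_s)g_s$ to $Q_i$ for each $i$. Then:
\begin{enumerate}
\item If $\ip{\lambda}{Q_i}<-3R$ for some $i$, halt and \emph{refute} $x$ with $\lambda$.
\item Otherwise, if $\sum_i\ip{z_i}{Q_i}<-8m^2R$, take $i$ minimizing $\ip{z_i}{Q_i}$. Let $\rho$ be the mixture of the learner's policies in this epoch, with weights proportional to the corresponding values $\beta_i(u_s)$. Store $(Q_i,\rho)$ in the library, cut with $\ell(u)=R-\ip{u}{Q_i}$, and open a new epoch.
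\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{pro:track}
Run $\mathsf{Track}(x)$ with $x\in2\B$ for at most $T$ steps. With probability at least $1-2T^{-3}$:

(a) $\|\sum_{s\le n}(\mu(\pi_s)-x)\|\le E_1$ after every step $n$;

(b) if $x$ is refuted with $\lambda$, then $\lambda\in\B$ and $\ip{\lambda}{x}>h(\lambda)+1/T$.
\end{proposition}

\subsection{The Decision-making Algorithm}

The main algorithm keeps a frame of its own, now on the space of outcomes. This frame need not sum to one. Regard affine functions of $y$ as linear functions of $(1,y)\in\R^m$, and let $v_i=(s_i,z_i)\in\R\times\R^d$ be the basis dual to $\beta$. Then $\ell_i=\ell(v_i)$, and in particular $\sum_is_i\beta_i\equiv1$. Put $(\bar s,\bar z):=\sum_iv_i$.

Suppose that $\bar s>\frac12\max_is_i$, which forces $\bar s>0$. Define \emph{probes} $x_i$, weights $\bar q_i$ and a center $\bar x$ by
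\[
x_i:=\frac{\bar z-z_i/4}{\bar s-s_i/4},\qquad W:=(m-\tfrac14)\bar s,\qquad
\bar q_i:=\frac{\bar s-s_i/4}{W},\qquad \bar x:=\frac{\bar z}{\bar s}.
\]
Since every $s_i<2\bar s$, we have
\begin{equation}\label{eq:basic}
\sum_i\bar q_i=1,\qquad \sum_i\bar q_ix_i=\bar x,\qquad \bar q_i\ge\frac1{2m},\qquad \sum_i|s_i|\le4m\bar s .
\end{equation}

\begin{algorithm}[ht]
\caption{Adversarial Revenue Maximization via a Stochastic Learner}\label{alg:main}
Start with $\beta=\beta^0$. In each iteration, carry out the first case that applies.
\begin{enumerate}
\item If $\bar s\le\frac12\max_is_i$, cut with $\ell\equiv1$.
\item If some probe has $\mathrm{dist}(x_i,\cS)>1/T$, cut with $\ell(y)=\ip{x_i-\mathrm{Proj}_{\cS}(x_i)}{x_i-y}$.
\item If $\Lambda:=\tau/\bar s$ is smaller than $128mE_2$, set $\beta_i\gets(1+\Lambda s_i)\beta_i$ for all $i$.
\item Otherwise run a phase (Algorithm~\ref{alg:phase}), which returns $\hat\Gamma\in\R^m$. Set $\beta_i\gets(1+a_i)\beta_i$ for all $i$, where
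\[
a_i:=\hat As_i+4W(\hat\Gamma_i-\bar q_iE_2),\qquad \hat A:=\frac{\|\hat\Gamma\|^2}{8\Lambda}-2E_2 .
\]
If the phase also returned a refutation $\lambda$ of its probe $x_i$, then cut with $\ell(y)=\ip{\lambda}{x_i-y}$.
\end{enumerate}
Stop after the iteration that contains period $T$. If a cut is not admissible, or if $N$ iterations do not reach period $T$, \emph{abort} and play arbitrarily.
\end{algorithm}

\begin{algorithm}[ht]
\caption{A Phase}\label{alg:phase}
Set $\hat\Gamma=0$ and let $\sigma_1,\dots,\sigma_m$ be arbitrary policies. For stages $n=1,2,4,\dots$:
\begin{enumerate}
\item For each $i$, prepare a fresh $\mathsf{Track}(x_i)$ and draw an offset $D_i$ uniformly from $[n]$.
\item Repeat the following, one period at a time, until every $i$ has had at least $2n$ slots in this stage.
\begin{enumerate}
\item Put $\xi_t=\hat\Gamma/(4\Lambda)$ and $q_{t,i}=\bar q_i(1+\xi_{t,i}-\ip{\bar q}{\xi_t})$. Draw $i_t\sim q_t$ and toss a fair coin.
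\item On heads, play $\sigma_{i_t}$ and put $\hat\gamma_t=2r_t\,(\bar q_{i_t}/q_{t,i_t})\,(e_{i_t}-\bar q)$.
\item On tails, put $\hat\gamma_t=0$. The period is a \emph{slot} of $i=i_t$, say its $k$-th in this stage. If $D_i<k\le D_i+n$ and $\mathsf{Track}(x_i)$ has not halted, execute its next step. Otherwise play $\sigma_i$.
\item Add $\hat\gamma_t$ to $\hat\Gamma$. If $\|\hat\Gamma\|\ge\Lambda$ or $t=T$, return $\hat\Gamma$.
\end{enumerate}
\item If some probe was refuted, return $\hat\Gamma$ and one refutation. Otherwise replace each $\sigma_i$ by the uniform mixture of the $n$ policies played by $\mathsf{Track}(x_i)$.
\end{enumerate}
\end{algorithm}

Only phases consume periods. During a phase $\|\xi_t\|\le1/4$, so $q_t$ is a distribution with $q_{t,i}\ge\bar q_i/2$. Consequently $\|\hat\gamma_t\|^2\le32$. Also, the coordinates of $\hat\gamma_t$ sum to zero.

\section{Regret Bound and Related Results}

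\subsection{Regret Bound}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:feas} and~\ref{ass:learn}, there is $\Delta=O(d^{10}R\log^3T)$ such that, for every sequence $\theta_1,\dots,\theta_T\in\B$, Algorithm~\ref{alg:main} satisfies
\[
\mathrm{Regret}\le\Delta\qquad\text{and}\qquad \Pr(\mathrm{Viol}\le\Delta)\ge1-1/T .
\]
It uses at most $T$ learner steps, and $\mathrm{poly}(d,T)$ arithmetic operations and projections onto $\cS$.
\end{theorem}

The theorem does not require $R$ to be of order $\sqrt T$. A learner with rate $T^a$, for any $a\ge1/2$, keeps its exponent.

To express this for a class of environments, let $\mathfrak M_{\rm sto}(T)$ be the supremum over $\lambda\in\B$ of the minimax expected regret for the known objective $\ip{\lambda}{y}$, without constraints. Let $\mathfrak M_{\rm adv}(T)$ be the supremum over $\cS$ of the minimax value of $\max\{\mathrm{Regret},\E\,\mathrm{Viol}\}$. In the latter, the worst case is over feasible environments in the class and over all revenues allowed by our model.

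\begin{corollary}\label{cor:minimax}
For every class of environments,
\[
\mathfrak M_{\rm sto}(T)\ \le\ \mathfrak M_{\rm adv}(T)\ \le\ O(d^{10}\log^4T)\,\big(\mathfrak M_{\rm sto}(T)+\sqrt{T\log T}\big).
\]
\end{corollary}

An \emph{adaptive} adversary chooses $\theta_t$ after seeing periods $1,\dots,t-1$, but without seeing $\pi_t$. Regret is then measured against the best fixed $y$ on the realized sequence, in expectation. When $\Y$ is known and $\theta_t$ is revealed, online gradient descent has regret $O(\sqrt T)$ against such an adversary. This is no longer possible when $\Y$ must be learned.

\begin{theorem}\label{thm:lower}
For every $T$ there is a class of environments with $d=2$ and the following properties. For each $\lambda\in\B$, some learner has regret at most $2\sqrt T$ surely. Yet every algorithm has expected regret $\Omega(T^{5/8})$ in some environment of the class against some adaptive adversary, even if $\cS=\B$ and $\theta_t$ is revealed after each period.
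\end{theorem}

We do not know whether $5/8$ is the worst-case exponent for adaptive adversaries.

\subsection{Proof Sketch and Cost Feasibility}

Imagine first that the agent could play the probe $x_{i_t}$ exactly. The frame then certifies that the agent is nearly ahead of the optimal point $y^*$. Each $\beta_i(y^*)$ stays nonnegative, and their sum is at most the agent's lead over $y^*$ plus a small allowance.

A phase ends for one of two reasons. If a probe is refuted, we cut. Otherwise the revenues have separated the probes. In that case the agent, which leaned toward the better probes, has gained a definite amount on the center $\bar x$, and this gain is reinvested in the frame. Either way the determinant grows. So however much the revenues oscillate, there are only $O(d^3\log T)$ phases, and we can afford to learn every probe from scratch.

It remains to pay for that learning. Individual tracking errors are of order one and could line up with $\theta_t$. However, their partial sums are small, and the random offset makes the revenue vector seen by step $s$ of the tracker vary slowly with $s$ in expectation. Summation by parts then bounds the expected loss. This step relies on obliviousness.

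Finally, all probes that are played are nearly feasible, which controls the violation on every interval. In particular, upper bounds can be enforced exactly.

\begin{proposition}\label{pro:hard}
Let $\cS$ be as in \eqref{eq:box}, where the rows of $C$ have norm at most $\bar C$ and $\underline b:=\min_kb_k>0$. Start with budgets $Tb$, and stop Algorithm~\ref{alg:main} as soon as some remaining budget is below $\bar C$. Put $\Delta':=\bar C(1+\Delta)/\underline b$. Then no budget is ever exceeded, and $\mathrm{Regret}\le\Delta+\Delta'+1$. With probability at least $1-1/T$, each lower bound $T\alpha_kb_k$ is missed by at most $\bar C(\Delta+\Delta')$.
\end{proposition}

\section{Applications}\label{sec:app}

Each application only needs an outcome vector and an existing stochastic learner.

\subsection{Contextual revenue maximization with cost bounds}

In the model of \citet{lobos}, an i.i.d.\ context arrives, and a decision yields a revenue and $K$ costs that depend on an unknown parameter. Suppose that the observed values lie in $[-1,1]$. Let $y$ be their vector divided by $\sqrt{K+1}$, let $\theta_t=e_1$, and let policies map contexts to decisions.

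Proposition~1 of that paper bounds its benchmark by $T\inf_\lambda D(\lambda)$, where $D$ is the Lagrangian dual function of the problem in expectation. Since $\Y$ is compact and convex, the minimax theorem identifies this bound with our benchmark, up to the scaling. Proposition~\ref{pro:hard} therefore gives regret and lower-bound shortfall $\mathrm{poly}(K,\log T)(1+1/\underline b)R$ for any learner, without a Slater condition or bounded dual iterates.

For example, suppose that there are $n_A$ decisions and a finite parameter set $\Theta$ containing the truth. SquareCB \citep{squarecb}, together with Azuma's inequality, gives $R=O(\sqrt{n_AT\log(T|\Theta|)})$. If conversions are included in $y$, the guarantee continues to hold when their values change arbitrarily over time.

\subsection{Adversarial linear MDPs}

A linear MDP of horizon $H$ has a known feature map $\phi(s,a)\in\R^p$ with $\|\phi\|\le1$, and unknown transition kernels that are linear in $\phi$. We use the normalization of \citet{jin}, a fixed initial state, and a finite action set. In episode $t$, step $j$ pays $\ip{\theta_{t,j}}{\phi(s_j,a_j)}\in[0,1]$, where $\|\theta_{t,j}\|\le\sqrt p$.

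\begin{corollary}
For linear MDPs with obliviously chosen rewards, there is an algorithm with expected regret $\mathrm{poly}(p,H,\log T)\sqrt T$. Its running time is polynomial in $p$, $H$, $T$ and the number of actions. It observes only the trajectory and the total reward of each episode, and it needs no simulator.
\end{corollary}

\begin{proof}
Let $y=H^{-1/2}(\phi(s_j,a_j))_{j\le H}$ and $\theta_t=(pH)^{-1/2}(\theta_{t,j})_{j\le H}$, so that $d=pH$. Let $r_t$ be the total reward divided by $H\sqrt p$. For fixed $\lambda$, the objective $\ip{\lambda}{y}$ is an increasing affine function of the total of the rewards $(1+\ip{\lambda_j}{\phi})/2\in[0,1]$. These rewards are linear once a constant feature is appended. By Theorem~3.1 of \citet{jin}, the polynomial-time algorithm LSVI-UCB has regret $O(\sqrt{p^3H^4T}\log(pHT))$ for them, with probability $1-T^{-4}$. Its policies have descriptions of polynomial size and can be replayed. Apply Theorem~\ref{thm:main}.
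\end{proof}

Feasible convex constraints on the expected features can be added at the same rate.

\subsection{Partially observable MDPs}

Consider an episodic partially observable MDP with finitely many states, actions and observations. Suppose that its emission matrices have full column rank, with least singular value at least $\kappa$. For known rewards that depend on the observations, \citet{omle} obtain high-probability regret $\sqrt T$ times a polynomial in the model sizes, $1/\kappa$ and $\log T$. Let $y$ stack the indicator vectors of the observations at each step, scaled into $\B$. Theorem~\ref{thm:main} gives a bound of the same form when the rewards of the observations are chosen by an oblivious adversary and only the total reward of each episode is revealed.

\appendix
\section{Additional Theoretical Results and Examples}

\subsection{Why the learner is measured by its regret}
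Theorem~1 of \citet{lobos} charges the learner only for errors in the cost functions. That charge cannot suffice in general. If the costs do not depend on the parameter, it is zero. Yet a learner stuck at a parameter that reverses the ranking of two decisions has linear regret. Assumption~\ref{ass:learn} accounts for errors in revenue as well, and we do not use that theorem.

\subsection{Learners with a guarantee in expectation}

We use the following case of Theorem~3.5 of \citet{pinelis}, here and in Appendix~\ref{sec:proofs}. If $M$ is a martingale in a Euclidean space, with $M_0=0$ and increments of norm at most $c$, then
\begin{equation}\label{eq:azuma}
\Pr\Big(\max_{n\le T}\|M_n\|>5c\sqrt{T\log T}\Big)\le2T^{-12}.
\end{equation}

\begin{proposition}\label{pro:boost}
If each $\lambda\in\B$ has a learner with expected regret at most $R_0$, then Assumption~\ref{ass:learn} holds with $R=O((R_0+\sqrt{T\log T})\log T)$.
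\end{proposition}

\begin{proof}
Take $L=\lceil5\log_2T\rceil$ independent copies and put $\omega=10\sqrt{T\log T}$. Suppose that copy $j$ has made $n_j$ steps, and let $G_j$ be the sum of $\ip{\lambda}{y}$ over those steps. Always advance a copy that maximizes the index $(G_j+2R_0+\omega)/n_j$, which is $+\infty$ if $n_j=0$.

Regret is a sum of nonnegative terms. By Markov's inequality and \eqref{eq:azuma}, the following hold with probability at least $1-2^{-L}-2LT^{-12}\ge1-T^{-4}$. Some copy has regret at most $2R_0$ on its whole run, and every $G_j$ stays within $\omega$ of the sum of its conditional means. That copy always has index at least $h(\lambda)$. Hence so does any copy at the last time it is selected. Each copy therefore has regret at most $2R_0+2\omega+2$.
\end{proof}

\section{Proofs}\label{sec:proofs}

We repeatedly use $\log(1+a)\ge a-a^2$ for $a\ge-1/2$.

\subsection{Proof of Proposition~\ref{pro:frame}}
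(a) Nonnegativity follows from $\ell_i\le1$. The new $j$-th function equals $\beta_j+\epsilon\sum_{i\ne j}\ell_i\beta_i$. So the sum is preserved, and the determinant is multiplied by $\prod_{i\ne j}(1+c_i)$, where $c_i=-\epsilon\ell_i\ge-\epsilon$. Admissibility gives $\sum_{i\ne j}c_i\ge\epsilon/2$.

Decrease the positive $c_i$, keeping them nonnegative, until this sum equals $\epsilon/2$. This only decreases the product. The positive terms now sum to at most $m\epsilon$, so $\sum c_i^2\le m^2\epsilon^2+m\epsilon^2\le\epsilon/4$. The logarithm of the product is thus at least $\epsilon/4=50\tau$.

(b) Each $\beta_i$ has gradient of norm at most $9T^2$ and constant term of absolute value at most $6T+9T^2$. By Hadamard's inequality, $\Phi(\beta)\le m\log(24T^2)$. The initial determinant has absolute value $(4d)^{-d}$, and $d\le T$ by \eqref{eq:nontrivial}. Hence
\[
\Phi(\beta)-\Phi(\beta^0)\le m\log(96T^3)\le10m\log T\le(N-1)\tau/16 .
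\]

(c) Otherwise $\ell\le0$ on the open set. Then $\ell$ vanishes there, and so everywhere. \qed

\subsection{Proof of Proposition~\ref{pro:track}}

\textbf{Step 1. There are at most $N$ epochs.} Let $\mathcal U$ be the set of $u\in\B$ with $\ip{u}{Q}\le R$ for all stored $Q$. We show by induction that the frame is nonnegative on $\mathcal U$ and sums to one, and that all cuts are admissible.

The learner is used only when $u_s\in\mathcal U$, so the weights $\beta_i(u_s)$ lie in $[0,1]$. As $\|g_s\|\le3$, every stored $Q$ has norm at most $3T$. So $\mathcal U$ contains the ball of radius $1/(3T)$ about the origin. Each cutting function is nonnegative on the updated $\mathcal U$, and $\sum_k\ell_k=m\ell(\lambda)$. For a cut made while opening an epoch this sum is negative, and Proposition~\ref{pro:frame}(c) gives admissibility. For a cut in Step~3(b) of the algorithm,
\[
\sum_k\ell_k=m(R-\ip{\lambda}{Q_i})\le4mR,\qquad \ell_i=R-\ip{z_i}{Q_i}>8mR .
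\]
Proposition~\ref{pro:frame}(a) completes the induction, and part (b) allows at most $N-1$ cuts.

\textbf{Step 2. Concentration.} Write $\mu_s=\mu(\pi_s)$. Each copy of the learner receives records with the same law as in an uninterrupted run. We require every copy to satisfy the bound in Assumption~\ref{ass:learn}. We also require the following martingales, whose increments have norm at most $2$, to stay within $R$ of zero:
\begin{itemize}
\item $\sum(y_s-\mu_s)$, over all steps;
\item $\sum\ip{u_s}{y_s-\mu_s}$, over library steps;
\item $\sum\beta_i(u_s)(y_s-\mu_s)$, over the learner steps of an epoch, for each epoch and each $i$.
\end{itemize}
Since $mN\le T$, \eqref{eq:azuma} and a union bound show that all of this holds with probability at least $1-2T^{-3}$. We work on that event.

\textbf{Step 3. Proof of (a).} Let $(Q,\rho)$ be a stored pair whose weights total $w>0$. Then $\|w(\mu(\rho)-x)-Q\|\le R$, so $\ip{u_s}{Q}>R$ implies $\ip{u_s}{\mu(\rho)-x}\ge0$. Library steps therefore contribute at least $-R$ to $\sum_{s\le n}\ip{u_s}{g_s}$.

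The learner steps of an epoch contribute exactly $\sum_i\ip{z_i}{Q_i}$. This quantity changes by at most $3$ per step, so it never falls below $-8m^2R-3$. The standard bound for online gradient descent \citep{zinkevich}, with step size $T^{-1/2}$, initial distance at most $1$ and gradients of norm at most $3$, gives
\[
\sum_{s\le n}\ip{u_s}{g_s}\le-\Big\|\sum_{s\le n}g_s\Big\|+5\sqrt T .
\]
Thus $\|\sum_{s\le n}(\mu_s-x)\|\le2R+5\sqrt T+N(8m^2R+3)\le E_1$.

\textbf{Step 4. Proof of (b).} Suppose that $\ip{\lambda}{Q_i}<-3R$. With sums over the learner steps of the epoch,
\[
\sum\beta_i(u_s)\ip{\lambda}{\mu_s-x}<-2R,\qquad \sum\beta_i(u_s)\big(h(\lambda)-\ip{\lambda}{\mu_s}\big)\le R .
\]
The second inequality holds because the regret terms are nonnegative and the weights are at most one. Adding the two gives $(h(\lambda)-\ip{\lambda}{x})\sum\beta_i(u_s)<-R$. The weights total at most $T$, and $R\ge1$. \qed

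\subsection{Intermediate Results}

\begin{proposition}[Random offset]\label{pro:shift}
Let $\vartheta_1,\dots,\vartheta_{2n}\in\B$, and let $f_1,\dots,f_n\in\R^d$ have partial sums of norm at most $F$. If $D$ is uniform on $[n]$, then $|\E\sum_{s\le n}\ip{\vartheta_{D+s}}{f_s}|\le3F$.
\end{proposition}

\begin{proof}
Put $\bar\vartheta_s=\E\vartheta_{D+s}$. Then $\|\bar\vartheta_s\|\le1$, and $\|\bar\vartheta_s-\bar\vartheta_{s+1}\|\le2/n$ for $s<n$. By summation by parts, the expectation equals
\[
\Big\langle\bar\vartheta_n,\sum_{k\le n}f_k\Big\rangle+\sum_{s<n}\Big\langle\bar\vartheta_s-\bar\vartheta_{s+1},\sum_{k\le s}f_k\Big\rangle .\qedhere
\]
\end{proof}

\textbf{Independence within a stage.} Condition on the history at the start of a stage. Its \emph{schedule} consists of the indices $i_t$, the coins, the revenues on heads, and the time at which the stage ends. The schedule uses neither the offsets nor anything observed on tails. Indeed, the $\sigma_i$ are fixed during the stage, and refutations are examined only after it ends. A tracker uses only its own records, whose law does not depend on the period.

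We may therefore generate three independent objects: the schedule, the offsets, and a complete run of each tracker (for $n$ steps, or until it halts). The stage is obtained by inserting the tracker steps into the designated slots, as far as those slots occur.

\textbf{The good event.} There are at most $N$ phases. A completed stage $n$ lasts at least $4n$ periods, so a phase has at most $\log_2T$ stages. Within a phase define
\[
\delta_t:=\max_i\|\mu(\sigma_i)-x_i\|,\qquad \gamma_{t,i}:=\bar q_i\ip{\theta_t}{x_i-\bar x},\qquad
\Gamma:=\sum_t\gamma_t,\qquad A:=\sum_t\ip{\theta_t}{x_{i_t}-\bar x},
\]
where the sums run over the phase. Let $\G$ be the event that:
\begin{enumerate}
\item[(i)] every tracker run satisfies the conclusions of Proposition~\ref{pro:track};
\item[(ii)] every stage $n$ lasts at most $33m(n+10\log T)$ periods;
\item[(iii)] in every phase, the sums of $\hat\gamma_t$ and of $\ip{\theta_t}{x_{i_t}-\bar x}-\ip{\xi_t}{\hat\gamma_t}$ stay within $6R$ of the sums of their conditional means;
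\item[(iv)] $\|\sum_{t\le n}(y_t-\mu(\pi_t))\|\le R$ for all $n\le T$.
\end{enumerate}
By \eqref{eq:nontrivial} there are at most $mN\log_2T\le T$ tracker runs, so (i) fails with probability at most $2T^{-2}$. Each period is a slot of $i$ with conditional probability at least $1/(8m)$. By a Chernoff bound, a given $i$ has fewer than $2n$ slots in $\lceil32m(n+10\log T)\rceil$ periods with probability at most $T^{-5}$. The summands in (iii) have norm at most $6$, so \eqref{eq:azuma} covers (iii) and (iv). Altogether, $\Pr(\G)\ge1-1/T$.

\begin{proposition}[Estimates]\label{pro:est}
On $\G$, the sum of $\delta_t$ over any stage is at most $100mE_1$. Moreover, at the end of every phase, $|\hat\Gamma_i-\Gamma_i|\le\bar q_iE_2$ for all $i$, and $A\ge\hat A$.
\end{proposition}

\begin{proof}
Probes used in a phase lie in $2\B$. A stage $n\ge2$ begins only if every tracker of the previous stage completed $n/2$ steps without refutation. So $\delta_t\le\min\{3,2E_1/n\}$ in stage $n$, and this also holds for $n=1$. By (ii), the sum over the stage is at most $33m(2E_1+30\log T)\le100mE_1$.

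The conditional mean of $\hat\gamma_{t,i}$ is $\bar q_i\ip{\theta_t}{\mu(\sigma_i)-\sum_k\bar q_k\mu(\sigma_k)}$. By \eqref{eq:basic} it is within $2\bar q_i\delta_t$ of $\gamma_{t,i}$. Using (iii) and $\bar q_i\ge1/(2m)$, we obtain
\[
|\hat\Gamma_i-\Gamma_i|\le\bar q_i\,(200mE_1\log_2T+12mR)\le\bar q_iE_2 .
\]
Since $\sum_i\gamma_{t,i}=0$, the conditional mean of $\ip{\theta_t}{x_{i_t}-\bar x}$ is $\ip{\xi_t}{\gamma_t}$. This is within $\delta_t/2$ of the conditional mean of $\ip{\xi_t}{\hat\gamma_t}$. By (iii), $A\ge\sum_t\ip{\xi_t}{\hat\gamma_t}-E_2$. Finally, expanding $\|\hat\Gamma\|^2$ gives
\[
\sum_t\ip{\xi_t}{\hat\gamma_t}=\frac{\|\hat\Gamma\|^2-\sum_t\|\hat\gamma_t\|^2}{8\Lambda}
\ge\frac{\|\hat\Gamma\|^2}{8\Lambda}-\frac{4T}{\Lambda},
\]
and $4T/\Lambda\le E_2$ because $\Lambda\ge128mE_2$ and $E_2\ge\sqrt T$.
\end{proof}

Let $y^*\in\Y\cap\cS$ attain the benchmark. Write $x^t$ for the probe selected in period $t$.

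\begin{proposition}[Regret of the probes]\label{pro:virtual}
On $\G$, Algorithm~\ref{alg:main} does not abort, and
\[
\sum_{t=1}^T\ip{\theta_t}{y^*-x^t}\le1+128mNE_2 .
\]
\end{proposition}

\begin{proof}
Let $\mathcal N\subseteq2\B$ be the ball of radius $1/T$ about $y^*$. Let $J$ be the sum of $\Lambda$ over the iterations of case~3 so far. We prove that, after each iteration,
\begin{equation}\label{eq:inv}
\beta_i(y)\ge0\ \text{ for all }i,\qquad
\sum_i\beta_i(y)\le1+J+\sum_{t\text{ so far}}\ip{\theta_t}{x^t-y}\qquad(y\in\mathcal N).
\end{equation}
We also prove that every iteration that does not contain period $T$ increases $\Phi$ by at least $\tau/16$. The initial frame satisfies \eqref{eq:inv}.

We will use one identity. The vector $\sum_kv_k-v_i/4$ equals $W\bar q_i\,(1,x_i)$. So for every affine $\ell$,
\begin{equation}\label{eq:probe}
\sum_k\ell_k-\ell_i/4=W\bar q_i\,\ell(x_i).
\end{equation}

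\textbf{Cases 1 and 2.} In both cases $\ell$ is nonzero and is nonnegative on $\mathcal N$. In case~2 this follows from $y^*\in\cS$ and $\mathrm{dist}(x_i,\cS)>1/T$. So $\max_k\ell_k>0$ by Proposition~\ref{pro:frame}(c). In case~1 the coordinates are the $s_i$, and admissibility is the condition being tested. In case~2 it follows from \eqref{eq:probe} and $\ell(x_i)=0$. Proposition~\ref{pro:frame}(a) gives both claims.

\textbf{Case 3.} By \eqref{eq:basic}, $\sum_i|\Lambda s_i|\le4m\tau<1/2$, so nonnegativity is preserved. The sum of the frame increases by $\Lambda\sum_is_i\beta_i\equiv\Lambda$, and so does $J$. The increase in $\Phi$ is at least $\tau-16m^2\tau^2\ge\tau/2$.

\textbf{Case 4, rescaling.} We have $\|\hat\Gamma\|\le\Lambda+6$ and $6+E_2\le\Lambda/20$. Hence $|\hat A|\le\Lambda/6$. From \eqref{eq:basic}, $W\le m\bar s$ and $\Lambda\bar s=\tau$, we get
\[
\|a\|\le\frac\Lambda6\cdot4m\bar s+4m\bar s(\Lambda+6+E_2)\le5m\tau=\frac1{320m}.
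\]
So nonnegativity is preserved.

Let $L(y)=\sum_t\ip{\theta_t}{y-\bar x}$, summed over the phase. Its coordinates sum to $\bar sL(\bar x)=0$, so \eqref{eq:probe} gives $L_i=-4W\Gamma_i$. For $y\in\mathcal N$, Proposition~\ref{pro:est} and $\beta_i(y)\ge0$ now yield
\[
\sum_t\ip{\theta_t}{x^t-y}=A-L(y)=A+4W\sum_i\Gamma_i\beta_i(y)
\ge\hat A+4W\sum_i(\hat\Gamma_i-\bar q_iE_2)\beta_i(y)=\sum_ia_i\beta_i(y).
\]
The last expression is the change in $\sum_i\beta_i(y)$, so \eqref{eq:inv} is preserved.

For the determinant, $\sum_i\hat\Gamma_i=0$ and $\Lambda\ge128mE_2$ give
\[
\sum_ia_i=\hat A\bar s-4WE_2\ge\frac{\bar s\|\hat\Gamma\|^2}{8\Lambda}-5m\bar sE_2
\ge\tau\Big(\frac{\|\hat\Gamma\|^2}{8\Lambda^2}-\frac5{128}\Big).
\]
Also $\|a\|^2\le25m^2\tau^2=\tau/64$. So the rescaling changes $\Phi$ by at least $\tau\big(\|\hat\Gamma\|^2/(8\Lambda^2)-7/128\big)$. This is at least $\tau/16$ if $\|\hat\Gamma\|\ge\Lambda$, and it is at least $-\tau/16$ in any case.

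\textbf{Case 4, refutation.} By Proposition~\ref{pro:track}(b), the function $\ell(y)=\ip{\lambda}{x_i-y}$ is positive on $\mathcal N$. Scale it so that its largest coordinate in the frame before rescaling is $1$. By \eqref{eq:probe}, these coordinates sum to at most $1/4$. Let $P\in[1,m]$ be the sum of the positive ones, and put $\eta=1/(320m)$. After rescaling, the coordinates are $\ell_k/(1+a_k)$. Their maximum is at least $1/(1+\eta)\ge0.99$, and their sum is at most
\[
\frac P{1-\eta}-\frac{P-1/4}{1+\eta}\le\frac14+3\eta m\le0.26 .
\]
The cut is therefore admissible and preserves \eqref{eq:inv}. The whole iteration increases $\Phi$ by at least $50\tau-\tau/16$.

\textbf{Conclusion.} During the first $N$ iterations, $J\le128mNE_2\le T$. So \eqref{eq:inv} gives $0\le\beta_i\le6T$ on $\mathcal N$. By Proposition~\ref{pro:frame}(b), the first $N$ iterations cannot all increase $\Phi$ by $\tau/16$. One of them must contain period $T$. Evaluating \eqref{eq:inv} at $y^*$ after that iteration proves the bound.
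\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

After an abort, set $x^t=\mu(\pi_t)$. Then
\[
\mathrm{Regret}=\E\sum_t\ip{\theta_t}{y^*-x^t}+\E\sum_t\ip{\theta_t}{x^t-\mu(\pi_t)} .
\]
Every summand has absolute value at most $3$, and $\Pr(\G^c)\le1/T$. By Proposition~\ref{pro:virtual}, the first expectation is at most $4+128mNE_2$.

In the second expectation, the periods in which some $\sigma_i$ is played contribute at most $3+100mE_1N\log_2T$, by Proposition~\ref{pro:est}. For the remaining periods, fix a stage $n$ and a probe $i$. Condition on the history before the stage, on its schedule, and on the complete tracker runs. The offset $D_i$ is still uniform. Let $\vartheta_k$ be the revenue vector at the $k$-th slot of $i$, or zero if that slot does not occur. Let $f_s$ be $x_i$ minus the mean outcome of step $s$ of the tracker, or zero if the tracker halted before that step.

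The tracker contributes exactly $\sum_{s\le n}\ip{\vartheta_{D_i+s}}{f_s}$. By Proposition~\ref{pro:shift}, the conditional expectation of this sum is at most $3E_1$ whenever the run satisfies Proposition~\ref{pro:track}(a). It is at most $3T$ otherwise. Averaging over the run gives at most $3E_1+6T^{-2}\le4E_1$. Summing over probes and stages,
\[
\mathrm{Regret}\le7+128mNE_2+104\,mE_1N\log_2T=O(d^{10}R\log^3T).
\]

For the violation, work on $\G$ and fix an interval $I$. The steps of one tracker that fall in $I$ are consecutive steps of its run, so their errors sum to a vector of norm at most $2E_1$. Together with Proposition~\ref{pro:est} and (iv), this gives
\[
\Big\|\sum_{t\in I}(y_t-x^t)\Big\|\le2R+102\,mE_1N\log_2T .
\]
Each $x^t$ is within $1/T$ of the convex set $\cS$, so $\sum_{t\in I}x^t$ is within $1$ of $|I|\,\cS$. This proves the bound on $\mathrm{Viol}$.

Each period advances at most one learner. Each frame is updated at most $2N$ times, and each update requires only linear algebra in dimension $m$. Each library has fewer than $N$ entries, and each mixture is formed from at most $T$ policies. This gives the computational claim. \qed

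\subsection{Proof of Corollary~\ref{cor:minimax}}
For the first inequality take $\cS=\B$, $\theta_t=\lambda$ and $r_t=\ip{\lambda}{y_t}$. For the second, apply Proposition~\ref{pro:boost} with $R_0=\mathfrak M_{\rm sto}(T)+1$, then Theorem~\ref{thm:main}, and use $\mathrm{Viol}\le2T$ on the exceptional event. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{The class.} Put $n=\lceil T^{3/4}\rceil$ and $\varepsilon=n^{-1/2}$. An environment is specified by signs $\chi_1,\dots,\chi_n\in\{\pm1\}$ and distinct keys $\kappa_1,\dots,\kappa_{n+1}\in[0,1]$, with $\kappa_1=0$. The basic policies are $+$, $-$, and the numbers in $[0,1]$. The policies $\pm$ have outcome $(0,\pm1)$. For $j\le n$, playing $\kappa_j$, which we call \emph{link} $j$, has outcome $(0,\chi_j)$ and reveals $\kappa_{j+1}$. The key $\kappa_{n+1}$ has outcome $(\varepsilon,0)$. All other numbers have outcome zero.

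Thus $h(\lambda)=\max\{|\lambda_2|,\varepsilon\lambda_1\}$. If $|\lambda_2|\ge\varepsilon\lambda_1$, one of $\pm$ is optimal. Otherwise the learner follows the links and then repeats $\kappa_{n+1}$. Its regret is at most $2\varepsilon n\le2\sqrt T$.

\textbf{The adversary.} Fix an algorithm. Draw the signs and the keys $\kappa_2,\dots,\kappa_{n+1}$ independently and uniformly. Almost surely, no key is played before it is revealed. Put $k=\lceil4T/n\rceil$ and $a=(128k)^{-1/2}$.

Condition on the public history before period $t$, which consists of the basic policies played, the records and the revenue vectors. Given this history, the algorithm's next choice is independent of the environment. Let $j$ be the first unplayed link. Let $p_t$ be the conditional probability that it is played now, let $\nu_t$ be the conditional mean of $\chi_j$, and let $c_t$ be the conditional mean of $y_{t,2}$. Given $\chi_j$ as well, the mean of $y_{t,2}$ is $c_t+p_t(\chi_j-\nu_t)$.

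The adversary sets $\theta_t=(1,\zeta_t)/2$, where $\zeta_t\in\{\pm1\}$ is drawn independently of the algorithm's current choice, with mean
\[
-c_t/2-a(\chi_j-\nu_t).
\]
Once all links have been played, it omits the second term, and we set $p_t=\nu_t=0$. The revenue is $r_t=\ip{\theta_t}{y_t}$. The conditional mean of $\zeta_ty_{t,2}$ is
\begin{equation}\label{eq:attack}
-c_t^2/2-a\,p_t(1-\nu_t^2).
\end{equation}

\textbf{Information leaks slowly.} When link $j$ becomes the first unplayed link, the posterior mean of $\chi_j$ is zero. Until the link's outcome is seen, only the $\zeta_t$ carry information about $\chi_j$. By Bayes' rule, observing $\zeta_t$ changes the posterior mean by
\[
-\frac{\zeta_t\,a(1-\nu_t^2)}{1-\zeta_tc_t/2},
\]
which is a martingale increment of absolute value at most $2a$. By Doob's inequality, the probability that $|\nu_t|\ge1/2$ in one of the first $k$ periods of waiting for link $j$ is at most $16a^2k=1/8$.

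\textbf{The regret.} Let $P$ be the probability that all links are played. Let $M$ count the links first played in a period with $|\nu_t|<1/2$. At most $T/k\le n/4$ links wait for more than $k$ periods, so $\E M\ge3nP/4-n/8$. Also $\E\sum_tp_t(1-\nu_t^2)\ge\frac34\E M$. Comparing with $y=(\varepsilon,0)$ and using \eqref{eq:attack}, the expected regret is at least
\[
\frac{\varepsilon T}2(1-P)+\frac{3a}8\,\E M .
\]
If $P\le1/2$, this is at least $\varepsilon T/4$. Otherwise it is at least $3an/32$. Both quantities are $\Omega(T^{5/8})$. Some environment is at least as bad as the average. \qed

\subsection{Proof of Proposition~\ref{pro:hard}}
One period changes each cumulative cost by at most $\bar C$, so no budget is exceeded. Couple the stopped run with the unstopped run. When $\mathrm{Viol}\le\Delta$, the $k$-th cumulative cost after $t$ periods is at most $tb_k+\bar C\Delta$. Stopping after period $t$ then requires $(T-t)b_k<\bar C(1+\Delta)$ for some $k$. So at most $\Delta'$ periods are lost. Each lost period changes the revenue by at most $1$ and each cost by at most $\bar C$. The unstopped run misses each lower bound by at most $\bar C\Delta$. The exceptional event has probability at most $1/T$ and adds at most $1$ to the regret. \qed

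\end{document}
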